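# Community Detection in Scale-free Networks: Recovery and Approximation Guarantees for the Louvain Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Louvain algorithm is the standard heuristic for maximizing modularity, yet its published recovery guarantees concern modified versions of it. We analyze the algorithm itself, started from singletons and run to convergence. The network is a random multigraph with two equal planted communities, power-law degrees of exponent γ, and a large constant minimum degree d. We prove that Louvain misplaces only an O(d^{-1/2}) fraction of the vertices and attains a 1 − O(d^{-1/2}) fraction of the maximum modularity, with probability tending to one as d grows. For a uniformly random vertex order, this holds for every 2 < γ < 5/2 if the communities are strong enough, and for every fixed strength if γ is close enough to 2. It holds for every strength and every 2 < γ < 5/2 if a constant number of hubs are visited first. If the first sweep is by decreasing degree, it holds for every strength and every 2 < γ < 3.

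**Index Terms**—Network science, community structure, modularity, Louvain algorithm, scale-free networks.

## 1 INTRODUCTION

Large networks often have a few hubs, many vertices of small degree, and groups that are better connected inside than outside. The usual way to find these groups is to maximize the modularity of Newman and Girvan [1]. The problem is NP-hard [2], and in practice it is handed to the Louvain algorithm [3], [4].

Dinh and Thai [5] asked what can be guaranteed when the degrees follow a power law. They observed that the heuristics in use had no guarantee, and designed Low-degree Following, whose proven approximation factor is of the order of the inverse average degree. In their experiments, their algorithm with post-optimization and Louvain both did much better than that factor. They called for methods that are justified both in theory and in practice.

We show that on random scale-free networks Louvain itself can be such a method. The difficulty lies in its start. When all communities are singletons, a typical vertex of a sparse network has one edge to each neighboring community, so its choice carries no global information. We prove that hubs overcome this. During the first sweep, a bounded number of communities grow around the largest hubs, recruit vertices of ever smaller degree, and stay correlated with the planted partition until they reach linear size.

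Our network G(n, γ, λ, d) is a configuration model with two equal blocks V₊ and V₋, minimum degree d, and average degree about d(γ−1)/(γ−2). Loops and parallel edges are kept. The parameter λ ∈ (0,1) is the strength of the communities: a fraction of about (1+λ)/2 of the edges lies inside the blocks.

We say that Louvain *succeeds* if there is a constant C′ = C′(γ, λ) with the following property. For every ε > 0, every large enough d, and then every large enough n, with probability at least 1 − ε:

- the output has modularity at least (1 − C′/√d) Q_opt, and
- two output communities agree with V₊ and V₋ except on a fraction C′/√d of the vertices and of the total degree.

**Theorem 1:** Let 2 < γ < 5/2 and 0 < λ < 1. Louvain, run to convergence, succeeds on G(n, γ, λ, d) in each of the following cases.

- (a) The first sweep is in uniformly random order and λ ≥ λ₀(γ), where λ₀(γ) < 1.
- (b) The first sweep is in uniformly random order and γ ≤ γ₀(λ), where γ₀(λ) > 2.
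- (c) The first sweep visits the 2h largest vertices by non-increasing degree and then the rest in uniformly random order, where h = h(γ, λ) is a constant.

**Theorem 2:** Let 2 < γ < 3 and 0 < λ < 1. If the first sweep follows a fixed order of non-increasing degree, then Louvain, run to convergence, succeeds on G(n, γ, λ, d).

All later sweeps may use arbitrary orders, and the algorithm is not told the number of communities.

**Related work.** On arbitrary weighted graphs, modularity has no multiplicative approximation unless P = NP [6], and the best additive error we know of is 0.379 [7]. These results and those of [5] concern the worst case, whereas ours concern random instances. Exact modularity maximization is consistent in suitable block models with growing degrees [8], [9]. Spectral methods can also recover planted partitions with heterogeneous degrees [10]. Our subject is whether Louvain does so.

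The closest work is by Cohen-Addad, Kosowski, Mallmann-Trenn and Saulpic [11]. They prove recovery in the two-block stochastic block model for a variant that starts from a random bisection and swaps vertices. A parallel variant with a balanced start is treated in [12], and label propagation on dense planted graphs in [13]. A recent account [14] notes that no recovery condition has been proved for the standard algorithm. On the negative side, modularity has an overlap gap in block models with three or more blocks [15]. Experiments on the ordinary block model show the region where Louvain works shrinking as the network grows [16]. Radicchi [17] argued from spectra that heterogeneous degrees help detection.

Our model is a two-block relative of the ABCD model [18], with parallel edges kept as in [19]. The growth scale in Section 4 is that of percolation on scale-free networks [20], and spreading outward from hubs is known from bootstrap percolation [21]. We also use Wormald's switching martingale and the idea of his differential equation method [22], [23].

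**Organization.** Section 2 defines the algorithm and the model. Section 3 shows that constant modularity in the first level implies success, and proves Theorem 2. Section 4 proves Theorem 1. Section 5 concludes.

## 2 MAXIMIZING MODULARITY WITH LOUVAIN

### 2.1 The Algorithm

Let A be the adjacency matrix of a multigraph, with each loop counted twice. Let $k_v$ be the degree of $v$ and $W=\sum_v k_v$. The *weight* of $v$ is $x_v=k_v/W$. For vertex sets, put

$$x(S)=\sum_{v\in S}x_v,\qquad A(S,S')=\sum_{u\in S,\,v\in S'}A_{uv},\qquad b(S,S')=\frac{A(S,S')}{W}-x(S)x(S').$$

Note that $b(S,V)=0$. The modularity of a partition is $Q=\sum_C b(C,C)$. The *score* of a set $X$ at a community $C$ is $W\,b(X,C\setminus X)$.

> **Algorithm 1. Louvain [3]**
> 1. Let the nodes be the single vertices.
> 2. Put every node in its own community.
> 3. Sweep through the nodes. Move each node to the adjacent community of highest score if that score exceeds its score at its own community.
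> 4. Repeat line 3 until a sweep moves nothing. This ends a level.
> 5. If some node moved in this level, make the communities the new nodes and go to line 2. Otherwise return the communities.

Each move increases $Q$. A community is named after its *founder*, the node it contained at line 2. Ties are broken by a fixed order of the founders.

### 2.2 The Network Model

Put $\beta=\gamma-2$ and $a=1/(1+\beta)$. Each block has $N=n/2$ vertices, and its $i$-th vertex has degree $\lceil d(N/i)^a\rceil$. The largest vertex weight is $x_1=\Theta(n^{a-1})$.

A vertex of degree $k$ places $2\lfloor\lambda k/2\rfloor$ half-edges in the pool of its block and the rest in a common pool. Each of the three pools is matched uniformly at random. Vertices of $V_\sigma$ have *sign* $\sigma\in\{+,-\}$, and the *bias* of a set is

$$M(S)=x(S\cap V_+)-x(S\cap V_-).$$

We always take $d$ large in terms of all other parameters, and then $n$ large. "With high probability" (whp) refers to $n\to\infty$. As numerical factors, $c$ and $C$ are absolute constants. Primed constants may depend on parameters already fixed, but not on $d$ or $n$.

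Two standard bounds follow by counting matchings.

- While at most half of each pool is exposed, the next half-edge lands on a vertex $y$ with probability at most $Cx_y$.
- The expected number of copies of a multigraph $F$ on specified vertices is at most $\prod_{uv\in F}Ck_uk_v/W$.

**Lemma 1:** Let $\mathcal E(S,S')=b(S,S')-\lambda M(S)M(S')$.

(a) For fixed $S,S'$, any $y\ge x(S)x(S')$ and $C'/d\le\epsilon\le1$,
$$\Pr(|\mathcal E(S,S')|>\epsilon y)\le C'e^{-c'\epsilon^2yW}.$$

(b) Whp, $|\mathcal E(S,S')|\le C'\sqrt{x(S)/d}$ for all $S,S'$.

(c) On that event there is $\delta=C'/\sqrt d$ such that $|\sum_i\mathcal E(S_i,S_i')|\le\delta$ whenever the $S_i$ are pairwise disjoint and the $S'_i$ are pairwise disjoint.

*Proof:* Match a pool by splitting it into two random halves and joining them by a random bijection. The numbers of half-edges of $S$ and $S'$ in each half are hypergeometric. Given these numbers, the pool contributes a sum of two hypergeometric variables to $A(S,S')$. Chernoff bounds at both stages give (a), since rounding shifts the mean of $\mathcal E$ by at most $C'y/d$.

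For (b), take $y=x(S)$ and $\epsilon=C'/\sqrt{d\,x(S)}$, use $W\ge dn$, and sum over the $4^n$ pairs. The claim is trivial if $\epsilon>1$.

For (c), give the indices independent random signs. The sum is the expectation of $\mathcal E$ on the two signed unions, which splits into four terms covered by (b). ∎

In particular, every partition satisfies

$$\Big|Q-\lambda\sum_C M(C)^2\Big|\le\delta. \tag{1}$$

Hence $Q_{\rm opt}\le\lambda/2+\delta$.

## 3 FROM CONSTANT MODULARITY TO RECOVERY

### 3.1 The Later Sweeps and Levels

**Lemma 2:** Assume the event of Lemma 1(b). Suppose that $Q\ge c_1>0$ at some moment of the first level. Then the output has $Q\ge\lambda/2-O(\delta)$ and contains communities $C_\pm$ with $x(C_\pm\triangle V_\pm)=O(\delta)$. The implied constants depend only on $c_1$ and $\lambda$.

*Proof:* By (1), every later partition has a community with $|M(C)|\ge m_0:=c_1/2$. At the end of any level, a node $X$ in a community $C$ satisfies

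$$b(X,C')\le\max\{0,\,b(X,C\setminus X)\}\quad\text{for all communities }C'\ne C. \tag{2}$$

For any family of nodes, Lemma 1(c) gives

$$\sum_X b(X,C_X\setminus X)\le\lambda\sum_X M(X)\big(M(C_X)-M(X)\big)+2\delta, \tag{3}$$

where $C_X$ is the community of $X$.

*A repulsion bound.* At the end of a level, let $U$ be a union of communities, each of bias at least $m>0$. Let $B\subseteq U$ be a union of nodes. We claim that

$$m\,x(B\cap V_-)\le x(B\cap V_+)+3\delta/\lambda. \tag{4}$$

Apply (3) to the nodes of $B$ whose own score is nonnegative, using $M(X)M(C_X)\le x(X\cap V_+)-m\,x(X\cap V_-)$. The other nodes have $b(X,V\setminus U)\le0$ by (2). Their union $B'$ therefore has $b(B',U)\ge0$, so $\lambda M(B')M(U)\ge-\delta$. Adding the two resulting bounds proves (4).

*The first level.* By symmetry, assume that the community $C^*$ of largest $|M|$ at the end of this level has positive bias $M^*$. Let $U$ be the union of the communities of bias at least $M^*/2$. There are at most $1/m_0$ of them.

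Sum (2), with $C'=C^*$, over the vertices of $S=V_+\setminus U$. By (3),
$$\lambda x(S)M^*-\delta\le\lambda x(S)M^*/2+2\delta.$$
Together with (4) for $B=U\cap V_-$, this gives $x(U\triangle V_+)=O(\delta)$.

*Later levels.* Let $C_j$ be the community of largest bias at the end of level $j\ge2$. The biases sum to zero, so the positive ones sum to at least $m_0$. Communities disjoint from $U$ contribute $O(\delta)$ to that sum. Hence $M(C_j)\ge m_0^2/2$.

A level-2 node $X\subseteq U$ has $M(X)\ge m_0/2$. If it ended outside $C_2$, its own score divided by $W$ would be at most $\lambda M(X)(M(C_2)-M(X))+\delta$. But $b(X,C_2)\ge\lambda M(X)M(C_2)-\delta$, contradicting (2). Thus $U\subseteq C_2\subseteq C_3\subseteq\cdots$.

Put $B_1=\emptyset$ and $B_j=C_j\setminus U$. By (4), each level adds only $O(\delta)$ to $x(B_j)$. We must show that these additions do not accumulate.

Let $X\subseteq B_j\setminus B_{j-1}$ be a level-$j$ node, with $j\le J$. By (2), either $b(X,C_j\setminus X)\ge0$ or $b(X,C_j)\ge0$. In both cases $b(X,U)\ge-A(X,B_J)/W$. Summing over all such nodes and applying Lemma 1 gives

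$$\tfrac{\lambda}{2}\,x(B_J)\le 2x(B_J)^2+O(\delta).$$

So $x(B_J)$ is either $O(\delta)$ or at least $\lambda/8$. Its increments are $O(\delta)$, so it stays $O(\delta)$.

*The output.* The last level $J$ moves nothing, so $b(C,C')\le0$ for distinct output communities. With $Y=V\setminus C_J$,

$$\sum_{C\subseteq Y}b(C,C)\ge b(Y,Y)\ge\lambda/4-O(\delta).$$

Adding $b(C_J,C_J)$ gives the bound on $Q$. Also $\sum_{C\subseteq Y}M(C)^2\ge1/4-O(\delta)$, while $x(Y)\le1/2+O(\delta)$. So one community contains all but $O(\delta)$ of the weight of $Y$. ∎

A set of weight $O(\delta)$ has at most $C'\delta n$ vertices. It therefore suffices to show that the first sweep builds a community whose absolute bias is at least a constant $c'(\gamma,\lambda)$.

### 3.2 Sweeping by Decreasing Degree

**Lemma 3:** Let $2<\gamma<3$ and fix $h\ge2$. Suppose the first sweep begins with the $2h$ largest vertices, by non-increasing degree. Whp they form two communities, one per block, which contain no other vertex.

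*Proof:* We have $x_1^2W\ge c'n^{2a-1}$ and $a>1/2$. By Lemma 1(a), for any fixed $\epsilon$, whp $|\mathcal E(v,f)|\le\epsilon x_vx_1$ for each of these vertices $v$ and every vertex $f$. For small $\epsilon$, each of them therefore prefers the heaviest community of its own sign, not counting itself. The first vertex of a block joins the second, the second stays, and the others join them. ∎

*Proof of Theorem 2:* Put $\epsilon=\lambda/100$ and apply Lemma 3 with a large $h$. Call the two resulting communities *leaders*. Cut the rest of the order into batches, each multiplying the visited weight by a factor in $[1+\epsilon,1+2\epsilon]$. Stop when that weight reaches $1/2$.

Let $Y$ be a batch and $P$ the set visited before it. Put $X=x(P)$ and $j=|P|$. The degree sequence gives

$$x(P\cap V_\pm)\ge X/3,\quad |P\cup Y|\le C'j,\quad X^2W\ge c'dj(n/j)^{2a-1},\quad \sum_{f\notin P}x_f^2\le C'X^2/j,$$

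and $k_vX\ge c'd$ for $v\in Y$. By Lemma 1(a) and a union bound, whp $|\mathcal E(S,S')|\le\epsilon^3X^2/24$ for all batches and all $S,S'\subseteq P\cup Y$.

Let $G_\sigma$ be the set of vertices of $P\cap V_\sigma$ in their own leader. Assume inductively that $G_+\cup G_-$ misses at most weight $\epsilon X$ of $P$. Then $Z=(P\cup Y)\setminus(G_+\cup G_-)$ has weight at most $3\epsilon X$.

Apply the bound on $\mathcal E$ to the vertices of each sign that deviate in each direction. Outside a set of weight $\epsilon^2X/2$, every $v\in Y\cap V_\sigma$ satisfies

$$\big|A(v,S)-k_v(x(S)+\sigma\lambda M(S))\big|\le\epsilon k_vX\qquad(S=G_+,G_-,Z).$$

By the second factorial moment, $v$ has more than $\epsilon k_vX$ edges to a single vertex outside $P\cup Y$ with probability at most $C'/j$. The values of $j$ grow geometrically. By Markov's inequality, such vertices have weight at most $\epsilon^2X/2$ in every batch, except with probability $C'/h$.

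Any other $v\in Y$ scores at least $(\lambda/4-4\epsilon)k_vX$ at its own leader. It scores at most $8\epsilon k_vX$ elsewhere, since a community other than a leader lies in $Z$ apart from its founder. So $v$ joins its leader, and the induction continues.

The leaders reach absolute bias at least $1/10$. Now (1) and Lemma 2 apply. ∎

## 4 SWEEPING IN RANDOM ORDER

From now on $\beta<1/2$, so $a>2/3$. We consider only the first sweep.

Give the vertices independent uniform visiting times in $[0,1]$. In case (c), the $2h$ largest vertices are visited at time 0 instead, and we work on the event of Lemma 3. In cases (a) and (b), put $h=0$. Let $T_0$ be the weight of the $\max(h,1)$ largest vertices of one block.

### 4.1 The Poisson Rule

The distribution of weight over degrees is approximated by

$$\nu(dw)=\beta d^\beta w^{-1-\beta}\,dw\quad(w\ge d).$$

Put $\varphi(T)=\nu([1/T,\infty))=\min\{1,(dT)^\beta\}$. This is roughly the weight of the vertices that are likely to have several edges into a community of weight $T$.

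Define the *scale* $T(t)$ by $T'=\varphi(T)$ and $T(0)=T_0$. Then $t\,\varphi(T(t))\le2T(t)$. An *epoch* is an interval in which the scale grows from $T=2^jT_0$ to $2T$. Within an epoch, $T$ denotes its starting scale and $\varphi=\varphi(T)$. An epoch lasts between $T/(2\varphi)$ and $T/\varphi$.

Given the current partition, the *Poisson rule* for degree $w$ and sign $\sigma$ draws independent counts

$$N_C\sim\text{Poisson}\big(w(x(C)+\sigma\lambda M(C))\big).$$

It selects the community with the highest score $N_C-wx(C)$ if that score exceeds 1, and otherwise selects nothing. The threshold 1 represents a single edge to a tiny community. Let $\pi_C^\sigma(w)$ be the probability of selecting $C$, and define the *flow*

$$F_C^\sigma=\tfrac12\int\pi_C^\sigma(w)\,\nu(dw).$$

Given $\eta>0$, a *test function* is a family $g_C^\sigma(t)\in[-1,1]$ that is determined by the graph and the visits before $t$, and vanishes when $x(C)<\eta T$.

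**Lemma 4:** Fix $D\ge1$, $\eta>0$ and a finite number of test functions. With probability at least $1-\eta$, the following hold in every epoch with $dT\le D$.

(i) Every vertex visited at a positive time has weight at most $\eta T$. If $\hat C$ is the set of vertices that have belonged to $C$ by the end of the epoch, then
$$\sum x(\hat C)^2\le CT^2,\qquad \sum\min\{x(\hat C),\xi T\}^2\le C\sqrt\xi\,T^2\quad(\eta\le\xi\le1).$$

(ii) For each test function and every subinterval $I$ of the epoch,
$$\Big|\int_I\sum_{C,\sigma}g_C^\sigma\,\big(dx(C\cap V_\sigma)-F_C^\sigma\,dt\big)\Big|\le\eta T.$$

*Proof:* Choose, in this order, $R$ large, $r$ small, $L$ large, $\zeta$ small, and then $d$ and $n$ large. *Small* means smaller than any prescribed constant under these choices. Put $z=dT$ and $\theta=r^{1-\beta}$. A vertex is *light*, *medium* or *heavy* according as its degree is below $r/T$, in $[r/T,R/T]$, or above $R/T$.

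There are $O(\log n)$ epochs. In each of them $T^3W\ge c'n^{3a-2}$, a positive power of $n$, and $T/\varphi\le D/d$. The degree sequence gives

$$\sum_vx_v^2\le Cx_1^2,\qquad \sum_v\min\{x_v,\xi T\}^2\le C\sqrt\xi\,T^2,\qquad \sum_{k_v\le w}x_vk_v\le Cd^\beta w^{1-\beta}. \tag{5}$$

We write $C_D$ for constants that depend only on $D$.

**Step 1: The visited set.** Let $P$ be the set visited by the end $t\le4T/\varphi$ of the epoch. Let $\Lambda$ be its light part and $H=P\setminus\Lambda$. By Chebyshev's inequality, whp in all epochs,

$$x(P)\le CT/\varphi,\qquad x(H)\le Cr^{-\beta}T,\qquad \sum_{v\in\Lambda}x_vk_v\le C\theta.$$

Also, the heavy vertices visited at positive times have weight at most $C(D/R)^\beta T$. For the weights, the failure probabilities are at most $C'tx_1^2/T^2$. For the last sum they are at most $C'/(T^2W)$. Both sum to $o(1)$ over the epochs.

This proves the first claim of (i), since $R/(TW)=o(T)$. Condition on the visiting times until Step 6.

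**Step 2: Light paths.** Let $\Lambda(S)$ be the set of vertices outside $S$ reachable from $S$ by a path whose later vertices all lie in $\Lambda$. Explore it one half-edge at a time. Each step creates at most $1/T$ new half-edges, and at most $C\theta$ in expectation. For $r$ at most an absolute constant $r_0$, a Chernoff bound gives

$$x(\Lambda(S))\le C\theta x(S)+\frac{C\log n}{TW}$$

whp, simultaneously for $S=H$ and all singletons. Path counting gives $\mathbb E\sum_f x(\Lambda(f))\le1$, so whp this sum is at most $\log^2n$ in every epoch. Consequently

$$x(\Lambda(H))\le Cr^{1-2\beta}T,\qquad x(\Lambda(f))\le C\theta x_f+e_f,\quad\text{where }\sum_fe_f^2=o(T^2). \tag{6}$$

During the first sweep, only its founder $f$ can leave a community, and every other member joined along an edge. Thus $\hat C$ is connected and

$$\hat C\subseteq H\cup\Lambda(H)\cup\Lambda(f)\cup\{f\}. \tag{7}$$

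The sets $\hat C\setminus\{f\}$ are disjoint. Applying (5)–(7) with $r=r_0$ proves the rest of (i). We now return to small $r$.

**Step 3: Exceptional medium vertices.** Let the *core* $B$ consist of $H$ and the $L$ largest vertices of each block. We claim that at every moment of the epoch, all medium vertices outside a set of small weight relative to $\varphi$ have the following properties:

- they lie outside $P$, have no loop, and are still singletons;
- whenever they have at least two edges to one community, all those edges end in $B$.

Medium vertices in $P$ have weight at most $x(H)$, which is small relative to $\varphi$. A medium vertex has a loop with probability at most $C'/(T^2W)$.

Each half-edge of $\Lambda(H)$ finds expected medium weight at most $C_DR\varphi/(TW)$. By (6) and a Chernoff bound in the same exploration, the medium neighbors of $\Lambda(H)$ have weight at most $C_DRr^{1-2\beta}\varphi$ whp. Discard all these vertices.

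For $f\notin H$, let $E(f)=\Lambda(f)$ if $f\in B$, and $E(f)=\Lambda(f)\cup\{f\}$ otherwise. Let $v,v'\notin P$ be medium, possibly equal. The expected number of choices of $f\ne v,v'$ and of two distinct edges from $v$ and $v'$ into $E(f)$ is at most

$$Ck_vk_{v'}s^2,\qquad s^2=(\theta^2+L^{1-2a})x_1^2+\frac1{TW}. \tag{8}$$

To see this, choose paths from $f$ to $v$ and $v'$ that coincide up to a vertex $y$ and are then internally disjoint. Each unbranched interior vertex contributes a factor $C\theta$. The case $y=f$ gives the first term of $s^2$. A branch at $y\in\Lambda$ contributes $C\sum_{y\in\Lambda}k_y^3/W^2\le C/(TW)$.

By (7), two kinds of unwanted pairs of edges remain for a community with founder $f\ne v$.

*Both edges end in $E(f)\cup\{f\}$, and at least one in $E(f)$.* The same path count bounds the expected weight of such $v$ by $C_DR^2\varphi\,(s^2+\theta x_1^2)/T^2$.

*One edge ends at $u\in H$ and one in $E(f)$.* Let $\omega(u,f)$ be the weight of such $v$. At any moment $u$ lies in only one community, so it suffices to bound $\sum_{u\in H}\max_f\omega(u,f)$. We have

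$$\omega(u,f)\le\frac R{TW}+\Big(\sum_{v\ne v'}x_vx_{v'}\Big)^{1/2},$$

where the sum is over the vertices counted by $\omega(u,f)$. The first terms add up to at most $(R/r)x(H)$, which is small relative to $\varphi$. For the second terms, replace the maximum over $f$ by a sum inside the root. The count (8), with the two extra edges to $u$, and Jensen's inequality bound their expected total by

$$C\,x(H)\,s\sum_{v\text{ medium}}x_vk_v^2\le C_DR^2r^{-\beta}\varphi\,s/T.$$

After division by $\varphi$, these expectations have a small sum over all epochs. Indeed, $x_1/T$ decreases geometrically and $r^{-\beta}\theta=r^{1-2\beta}$.

It remains to bound the medium vertices $v\notin P$ that have been joined by another vertex. Let $u$ be the first to join $v$. The probability that $v$ has parallel edges to a vertex visited at a positive time is at most $Ck_v^2tx_1^2$, averaged over the visiting times. This sums to $o(1)$ over the epochs.

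Otherwise $uv$ is a single edge. Then $u$ has no light neighbor $y\notin P$ whose only edge to $P$ is $uy$, since it would have preferred the singleton $y$. For $z\le1$, a fresh half-edge of $u$ fails to find such a neighbor with probability at most

$$C\Big(x(P)+(z/r)^\beta+\sum_yx_y\min\{1,k_yx(P)\}\Big)\le C'z^{\beta(1-\beta)}.$$

Make three successive trials, ending each at its first sign of failure. The vertex $v$ has at most $C'z^{-\beta}$ edges to $P$ in expectation. So it is joined with probability at most $C'z^{-\beta+3\beta(1-\beta)}\le C'z^{\beta/2}$.

Also, at most $|P|$ vertices are joined. The expected weight of joined medium vertices, divided by $\varphi$, is therefore at most $C'/(d\varphi^2)$ as well. The sum of $\min\{z^{\beta/2},1/(d\varphi^2)\}$ over the epochs tends to zero as $d\to\infty$. Markov's inequality now proves the claim of Step 3, with small total failure probability.

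**Step 4: Edge counts into the core.** Color $B$ with a bounded number of colors. Fix a sign $\sigma$, an interval of degrees and a set of count vectors. Consider the total weight of the medium vertices outside $P$ with that sign, a degree in that interval, and a vector of edge counts to the color classes in that set.

For one such vertex, the counts are close in total variation to independent Poisson variables with means $k_v(x(S)+\sigma\lambda M(S))$, where $S$ runs over the classes. The error tends to zero as $d$ and then $n$ grow, because $x(B)\le C'/d$ and $k_vx(B)\le C'$. So the expected weight equals the corresponding integral against $\nu/2$, up to a small multiple of $\varphi$.

Expose the at most $C'TW$ half-edges of $B$. A switching changes the weight by at most $4R/(TW)$. By Azuma's inequality, a deviation of any fixed multiple of $\varphi$ has probability at most $2\exp(-c'\varphi^2TW)$.

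There are at most $\exp(C'T^2W)$ colorings, since $|H|\le x(H)WT/r$. Because $2\beta<1$, we have $T\le D\varphi^2/d$. Hence, for large $d$, the approximation holds whp for all colorings and all degree intervals at once. We use it for the individual count vectors of bounded sum and for the set of all remaining vectors, which has small weight relative to $\varphi$.

**Step 5: Comparing decisions.** Fix any moment of the epoch. Give $C\cap B$ its own color if its weight is at least $\zeta T$. Pack the other sets $C\cap B$ into a bounded number of bins of weight at most $2\zeta T$, and give each bin a color. Two edges into one bin account for weight at most $C'\zeta\varphi$ under the Poisson rule, with $C'$ independent of $\zeta$. By Step 4, the same holds for the actual vertices up to a small error.

Under the Poisson rule, split each $N_C$ into a core part and a remainder. By Cauchy–Schwarz, (6) and (7), the probability that some $N_C\ge2$ has a nonzero remainder is at most

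$$Cw^2\sum_Cx(C)\,x(C\setminus B)\le C(wT)^2\big(r^{1-2\beta}+L^{1/2-a}\big).$$

Together with Steps 3 and 4, this shows that actual medium vertices and the Poisson rule see the same distribution of communities with at least two edges, with the same counts. The error is a small multiple of $\varphi$. For fixed counts, the degrees at which a given community wins form an interval. So the distributions of decisions also agree whenever some score exceeds 1.

Suppose no score exceeds 1. At most $C/\zeta^2$ communities have weight at least $\zeta T$. Since $d$ is large, a nonexceptional vertex has a single edge to a lighter community, with score above $1-R\zeta$. It joins such a community unless some count of at least 2 gives a score in $[1-R\zeta,1]$.

That exception requires $k_vx(C)\in[j,j+R\zeta]$ for an integer $1\le j\le CR$ and one of at most $CR^2$ communities. These degrees have small weight relative to $\varphi$. Communities lighter than $\zeta T$ are ignored by the test functions.

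Finally, light and heavy degrees contribute at most $C(r^{2-\beta}+(D/R)^\beta)\varphi$ to the total flow. Therefore the rate at which medium vertices add $g$-weighted mass to communities equals $\sum gF$, up to a small multiple of $\varphi$. Here we use that each unvisited vertex is visited at rate $1/(1-t)=1+O(D/d)$.

**Step 6: From rates to increments.** Given the graph, the $g$-weighted mass added by medium vertices minus its integrated rate is a martingale. Its variance is at most $Ctx_1^2$. By Doob's inequality, whp it stays below any fixed multiple of $T$ in all epochs.

The other changes are small relative to $T$. Heavy vertices were bounded in Step 1. At most $C/\eta^2$ communities reach weight $\eta T$. The light vertices entering them have small total weight by (6) and (7). Each of them loses at most its founder, which is either heavy or of weight $o(T)$. This proves (ii). ∎

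By (i), only boundedly many communities reach a given multiple of $T$ in an epoch. Use one test function for the $j$-th community to do so. Then (ii) bounds the growth of each of them, while it stays above that threshold, by its integrated flow plus $\eta T$. We call this *following* the communities above the threshold.

### 4.2 A State That Persists

**Lemma 5:** Suppose the bounds of Lemma 4(i) hold, and that for each $\sigma$ some community $C^\sigma$ has $\sigma M(C^\sigma)\ge mT$, where $m\le1$. Put $R_0=C_1/(\lambda m)^2$ and $\xi=c_2R_0^{-5}$, for suitable absolute constants $C_1,c_2$, and assume $\eta\le\xi$.

(a) If $x(C)\le2\xi T$, then $F_C^\pm\le CR_0^2\,(x(C)/T)^2\varphi$.

(b) Let $\mathcal A$ be a family of communities with $\sigma M>0$ that includes all such communities heavier than $2\xi T$. Then
$$\sum_{C\in\mathcal A}(F_C^\sigma-F_C^{-\sigma})\ge0.3\,R_0^{-\beta}\varphi.$$

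*Proof:* A Poisson variable of mean $\mu$ deviates from $\mu$ by $s\ge2$ with probability at most $C\mu^2/s^4$. For $\mu\ge1$ this follows from the fourth moment, and for $\mu<1$ from $\Pr(N\ge j)\le\mu^j/j!$.

Let $wT\ge R_0$ and $s=\lambda mwT/4$. By Lemma 4(i), some count deviates by $s$ with probability at most $0.1(R_0/wT)^2$. If none does, $C^\sigma$ scores more than $3s$, and the selected community has $\sigma M>0$.

A community of weight at most $2\xi T$ has mean count below $s$. It can win only if its count is at least 2 and either it or $C^\sigma$ deviates. For $wT<R_0$, use only that its count must be at least 2. In both ranges,

$$\pi_C^\sigma(w)\le C\,(x(C)/T)^2\min\{wT,R_0\}^2.$$

Integrating proves (a).

For (b), first take all communities with $\sigma M>0$. Changing the sign of the vertex from $-\sigma$ to $\sigma$ raises their Poisson means and weakly lowers all the others. So it cannot lower the probability of selecting one of them. For $wT\ge R_0$ it raises that probability by at least $0.8$. The sum for this family is therefore at least $0.4R_0^{-\beta}\varphi$.

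By (a) and Lemma 4(i), omitting communities of weight at most $2\xi T$ costs at most $CR_0^2\sqrt\xi\,\varphi\le0.1R_0^{-\beta}\varphi$. ∎

Now designate $q$ *principal* communities, and put

$$\Psi_\sigma=\sum_{C\text{ principal}}\max\{\sigma M(C),0\}.$$

Choose $0<\kappa\le1/(4q)$ so that, with $m=\kappa/(2q)$ and $R_0,\xi$ as in Lemma 5,

$$R_0^{-\beta}\ge10\kappa. \tag{9}$$

This is possible because the left side is proportional to $\kappa^{2\beta}$ and $2\beta<1$. In words, hubs amplify a small bias faster than growth dilutes it. One choice of $\kappa$ and $\xi$ serves all $\beta\le\bar\beta<1/2$ and all $\lambda\ge\bar\lambda>0$.

Call the partition *locked* at scale $T$ if $\Psi_\pm\ge\kappa T$ and every nonprincipal community has weight at most $\xi T$.

**Lemma 6:** With probability arbitrarily close to 1 for large $d$, a partition that is locked at the start of an epoch is locked at its end, for all epochs with $T\le1/20$.

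*Proof:* Take $\eta$ small in terms of $q,\kappa,\xi$, and then $D$ large. Stop an epoch if some $\Psi_\sigma$ falls below $\kappa T/2$ or a nonprincipal community exceeds $2\xi T$. Until then, communities $C^\pm$ as in Lemma 5 exist.

*Case $dT\le D$.* Follow the nonprincipal communities above $\xi T$. By Lemmas 4 and 5(a), none exceeds $(\xi+CR_0^2\xi^2+2\eta)T<2\xi T$.

Next use the test function that measures the change of $\sigma M(C)$ for principal communities with $\sigma M(C)>0$ and $x(C)\ge\eta T$. By convexity, the change of $\Psi_\sigma$ is at least the measured change, apart from losses while a community is lighter than $\eta T$. A community loses weight at most once, so these losses total at most $2q\eta T$.

By Lemma 5(b), $\Psi_\sigma$ never falls by more than $(2q+1)\eta T$. Over the whole epoch it gains at least $0.15R_0^{-\beta}T-(2q+1)\eta T$, which is at least $\kappa T$ by (9).

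*Case $dT>D$.* Whp the visited set has weight at most $5T$. Divide it into classes: one for each principal community, and bins of weight at most $4\xi T$ for the visited parts of the others. There are at most $q+C/\xi$ classes.

Apply Lemma 1(b) to a class $S$ and the vertices of one sign that deviate in one direction. Outside a set of weight $C'/\sqrt D$, every $v\in V_\sigma$ satisfies

$$\big|A(v,S)-k_v(x(S)+\sigma\lambda M(S))\big|\le\xi k_vT$$

for all classes $S$. Vertices with parallel edges have total weight $o(1)$ whp. A founder has weight $o(T)$ and supplies at most $1\le\xi k_vT$ edges to any other vertex that has no parallel edges.

Thus all but weight $\eta$ of the unvisited vertices score at most $10\xi k_vT$ at nonprincipal communities. At a principal community $C$ they score within $3\xi k_vT$ of $\sigma\lambda k_vM(C)$. Since $\xi\le\lambda m/20$, they would join a principal community with $\sigma M>0$.

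By the martingale bound of Step 6, the exceptions visited in this epoch have weight at most $3\eta T$ whp. The visited weight of each sign is at least $T/3$. So each $\Psi_\sigma$ gains at least $T/4$, and nonprincipal communities gain at most $3\eta T$.

In both cases the epoch is not stopped, and it ends locked at scale $2T$. ∎

### 4.3 Reaching a Locked State

**Lemma 7:** In each case of Theorem 1, with probability arbitrarily close to 1 for large $d$, the partition is locked after a bounded number of epochs. The constants $q,\kappa,\xi$ depend only on $\gamma$ and $\lambda$.

*Proof:* Over a bounded number of epochs, $dT\to0$, and the errors of Lemma 4 can be made arbitrarily small relative to $T_0$. In cases (a) and (b), Lemma 4(i) also shows that no principal founder is visited in this period.

**Case (c).** Let the two communities of Lemma 3 be principal. Then $\Psi_\pm=T_0$, and every other community has weight at most $T_0/h$. Any $h\ge1/\xi$ suffices.

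**Case (b).** Let the principal communities be those founded by the largest vertex of each block. Choose $\kappa,\xi$ for all $\beta\le1/4$. Let $T_1$ be the first epoch scale that is at least $T_0/\xi$. The ratio $T_1/T_0$ and the primed constants below depend only on $\lambda$.

Run while both principal communities have bias at least $0.9T_0$ in their own direction and all others have weight at most $0.8T_0$. Initially the latter weights are at most $0.6T_0$.

Apply the deviation bound from Lemma 5 with $s=\lambda wT_0/25$. The Poisson rule fails to select the principal community of the vertex's sign with probability at most $C'(wT_0)^{-2}$. It selects anything at all with probability at most $C'(wT_0)^2$. Hence the total flow to wrong destinations is at most

$$C'\int\min\{(wT_0)^2,(wT_0)^{-2}\}\,\nu(dw)\le2C'\beta\,\varphi(T_0).$$

The correct flow into each principal community is at least $(1/2-C'\beta)\varphi(T_0)$.

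The time $t_1$ at which the scale reaches $T_1$ satisfies

$$(T_0/T_1)^\beta(T_1-T_0)\le t_1\varphi(T_0)\le T_1.$$

For small $\beta$, the integrated wrong flow is below $0.01T_0$, and each integrated correct flow exceeds $T_1/3$. Apply Lemma 4, following the nonprincipal communities above $0.6T_0$. The run is not stopped, and the partition is locked at scale $T_1$.

**Case (a).** Primed constants now depend only on $\gamma$. Let the principal communities be those founded by the $K$ largest vertices of each block, and give each the sign of its founder. Make the following choices in order:

1. $K$ large;
2. $\kappa,\xi$ valid for all $\lambda\ge1/2$, and the first epoch scale $T_1\ge T_0/\xi$;
3. $\iota>0$ small in terms of $K$ and $T_1/T_0$, with $\lambda_0=1-\iota$;
4. $\eta_1$ small, and $\eta$ much smaller.

For a founder $f$, put $y_f=\max\{x_f,\eta_1T_1\}$. We show that until scale $T_1$:

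- (I) at most an $\iota$ fraction of the weight of each principal community has the wrong sign;
- (II) each nonprincipal community with founder $f$ has weight at most $4y_f$.

Run until one of these fails.

*Purity.* For a principal community $C$, put $u=wx(C)$. A vertex of the same sign has mean count between $1.5u$ and $2u$. A vertex of the wrong sign has mean count at most $3\iota u$. By the second factorial moment, its score exceeds 1 with probability at most $9\iota^2\min\{u^2,1\}$.

The integrated wrong flow into $C$ is therefore at most $C'\iota^2T_1$. For small $\iota$ this is far below $\iota K^{-a}T_0$, so (I) does not fail.

*Growth of the principal communities.* Fix a sign. Let $p_1\ge\dots\ge p_K$ be the weights of its principal communities, and put $\rho=(\sum p_i^3)^{1/3}\ge T_0$. Take $w\in[1/(2\rho),1/\rho)$.

With probability at least $c$, one of these communities has count at least 3, and hence score above 2. An opposite principal community scores above 1 with probability at most $9K\iota^2$. By (II) and Lemma 4(i), a nonprincipal community has count at least 2 with probability at most

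$$C\big(K^{1-2a}+\sqrt{\eta_1}\,T_1^2/T_0^2\big).$$

Both of these are small. So the correct flow into the principal communities of this sign is at least $c'\varphi(\rho)$.

Put $J(t)=c'\int_0^t\varphi(\rho)\,dt$. Lemma 4 gives $\sum p_i\ge T_0/2+J$. By Hölder's inequality,

$$\rho\ge\max\{T_0,JK^{-2/3}\},\qquad p_1\ge\max\{T_0,J/K\}. \tag{10}$$

*Starvation of the other communities.* A principal community of the vertex's sign scores at most 2 with probability at most $\exp(-c\min\{u^3,u\})$. For $u<1$ this is because three edges suffice, and for $u\ge1$ it is the Poisson lower tail. Hence all of them score at most 2 with probability at most $Ce^{-cw\rho}$.

A nonprincipal community of weight $p$ therefore wins with exactly two edges with probability at most $C(wp)^2e^{-cw\rho}$.

The largest principal community of this sign scores below $wp_1/4$ with probability at most $Ce^{-cwp_1}$. By the third factorial moment, the nonprincipal community wins with at least three edges with probability at most $C(wp)^3\min\{1,(wp_1)^{-3}\}$.

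Its flow from this sign is consequently at most

$$C\big((p/\rho)^2+(p/p_1)^3\big)\varphi(\rho).$$

Change variables from $t$ to $J$, and use (II) and (10). The integrated flow is at most

$$C'\Big(\frac{y_f^2K^{2/3}}{T_0}+\frac{y_f^3K}{T_0^2}\Big)\le C'y_f\big(K^{2/3-a}+K^{1-2a}\big),$$

because $y_f\le2K^{-a}T_0$. As $a>2/3$, this is below $y_f/2$ for large $K$. Add the two signs and follow the communities above $\eta_1T_1$. Then (II) does not fail either.

*Locking.* By (10), $dJ/dt\ge c'K^{-2\beta/3}\varphi(T_0+J)$. Comparison with $T'=\varphi(T)$ gives

$$T_0+J\ge c'K^{-2\beta/(3(1-\beta))}\,T(t)\ge c'K^{-2/3}\,T(t).$$

By (I), $\Psi_\pm\ge c'K^{-2/3}T_1$ at scale $T_1$. This is at least $\kappa T_1$ for large $K$, since $\kappa\le1/(8K)$. By (II), every other community has weight at most $T_0\le\xi T_1$. ∎

*Proof of Theorem 1:* By Lemmas 6 and 7, the partition is locked at some scale in $[1/20,1/10]$, which is reached by time $1/5$. At that moment a community has bias at least $\kappa/(20q)$. By (1), $Q\ge c_1(\gamma,\lambda)>0$ for large $d$. Lemma 2 and $Q_{\rm opt}\le\lambda/2+\delta$ complete the proof. ∎

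## 5 CONCLUSIONS AND DISCUSSIONS

Under the conditions of Theorems 1 and 2, Louvain recovers two planted communities and nearly maximizes modularity at bounded average degree. It needs no initial partition and no balance constraint. Dinh and Thai drew their guarantee from the many vertices of small degree, while ours comes from the few of large degree. The proofs also give a reason to visit hubs first, since doing so removes every restriction on the strength of the communities.

Several cases remain open. For a uniformly random order we have not covered every pair $(\gamma,\lambda)$ with $2<\gamma<5/2$, and we have not computed $\lambda_0$ or $\gamma_0$. Lemma 6 holds throughout that range, so only the first boundedly many epochs are missing. For $5/2\le\gamma<3$, both inequality (9) and the union bound in Lemma 4 fail, and random orders need a different argument. Finally, our proofs use two equal blocks, a large minimum degree, and the parallel edges at the hubs. Extending them to simple graphs and to more communities is a natural next step.
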